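# Module Design with Individual Cut Capacities and Small Nets: An ETH-Tight Threshold at Area Factor Two

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the module design problem, weighted items joined by nets are assigned to modules. Every module has its own area capacity and its own cut capacity, which bounds the number of nets leaving it. We determine how much extra area is needed to meet these two kinds of constraints approximately in polynomial time. Let $n$ be the total number of items, nets and modules, and let every net have at most $r$ items. For each fixed $\varepsilon>0$ we give a polynomial-time algorithm that, on feasible instances, exceeds the areas by a factor of at most $2+\varepsilon$ and the cut capacities by a factor of at most $r\,2^{O((\log\log n)^3)}$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm combines an area factor below 2 with a cut factor $n^{o(1)}$, even for $r=2$. Below the threshold the complexity is quasi-polynomial. Area factor $1+\varepsilon$ and cut factor $r\log^{O(1)}n$ are attainable in time $n^{O(\log n)}$, and for $\varepsilon<1$ ETH excludes time $n^{o(\log n/\log\log n)}$.

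*Key Words:* bicriteria approximation, cut capacities, Exponential Time Hypothesis, fixed point, hypergraph clustering problem, module design, multiple knapsack problem

## 1 Introduction

Ferreira, Grötschel, Martin, Weismantel, Kiefl and Krispenz [FGM93] modelled the task of distributing the components of a computer over multi chip modules. They aimed at algorithms with provable guarantees. The distinctive feature of their model is that the modules differ in two independent respects: in area, and in the number of pins on their connectors. This paper asks how well both kinds of limits can be respected at once.

Much is known when one of the two differences is absent. For graphs and identical modules, Bansal et al. [BFK14] obtained area factor $2+\varepsilon$ with a polylogarithmic cut factor. Räcke and Stotz [RS16] reduced the area factor to $1+\varepsilon$, still in polynomial time. Some extra area is unavoidable unless $\mathcal P=\mathcal{NP}$ [AR06]. For modules of different areas, Krauthgamer et al. [KNST14] and Makarychev and Makarychev [MM14] obtained constant area factors, but they bound only the total cut. We know of no published guarantee for arbitrary individual areas and cut capacities.

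We show that the general problem behaves differently from its special cases. Suppose that the nets have bounded size and that the cut capacities may be exceeded by a factor $n^{o(1)}$. Then every area factor above 2 is attainable in polynomial time and, under ETH, none below 2 is. Nevertheless, every area factor above 1 is attainable in time $n^{O(\log n)}$ with a polylogarithmic cut factor. Between 1 and 2 this exponent is optimal under ETH up to a factor $\log\log n$. These results concern the knapsack and cut constraints of [FGM93]. We do not optimize its cost function.

The main difficulty is to reach the factor 2. It requires a rounding that doubles certain integer budgets with no additive error, since one more unit may put a third full load on a module. We pay for the rounding errors by learning a small part of a feasible solution. The part we need depends on a fractional solution, which in turn depends on what has been learned. Brouwer's fixed point theorem resolves this circularity.

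Several tools come from earlier work. Decomposition trees were combined with dynamic programming and scheduling in [FF15] and [RS16]. Uncrossing was used for min-max partitions in [ST04] and [BFK14]. Work on fire containment in trees [ABZ19, BNZ25] supplies the sparsity of basic solutions, enumeration guided by a linear program, and the division of the items between a linear and a dynamic program.

Section 2 states the problem and the results. Section 3 relaxes the problem in three steps to a covering problem with few resources. Section 4 derives the two algorithms, using a doubling theorem that is proved in section 5. Section 6 contains the lower bound.

## 2 The Model and the Results

### Description of the Problem

*Given data:*

- A set $N$ of items with positive rational weights $f_i$.
- A set $M$ of modules with positive rational capacities $F_k$ and nonnegative integer cut capacities $S_k$.
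- A list $\mathcal T$ of nets, each a subset of $N$ with at most $r$ items. Repetitions are allowed.

Put $n=|N|+|M|+|\mathcal T|$. For $A\subseteq N$, let $f(A)=\sum_{i\in A}f_i$, and let $\delta(A)$ be the number of nets meeting both $A$ and $N\setminus A$. An *$(\alpha,\beta)$-assignment* is a partition $(B_k)_{k\in M}$ of $N$, with empty parts allowed, such that

$$f(B_k)\le\alpha F_k\quad\text{and}\quad\delta(B_k)\le\beta S_k\qquad\text{for all }k\in M.$$

An instance is *feasible* if it has a $(1,1)$-assignment. These are the constraints of the hypergraph clustering problem of [FGM93]. An *$(\alpha,\beta)$-algorithm* returns an $(\alpha,\beta)$-assignment for every feasible instance. We call $\alpha\ge1$ the *area factor* and $\beta$ the *cut factor*.

All algorithms are deterministic. Upper bounds on running times omit a polynomial factor in the encoding length. Logarithms are binary. We assume that $n$ is large, since instances of bounded size can be solved by enumeration.

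### The Results

**Theorem 2.1:** Fix $\varepsilon>0$. For every integer $\gamma$ with $2\le\gamma\le n$ there are algorithms with cut factor $O(\gamma r\log^7 n)$ and

(a) area factor $2+\varepsilon$ and running time $n^{O(1+(\log\log n)^3/\log\gamma)}$;

(b) area factor $1+\varepsilon$ and running time $n^{O(\log n\log\log n/\log\gamma)}$.

**Theorem 2.2:** Assume ETH. There is a constant $c>0$ with the following property. Let $\alpha<2$, and let $\beta$ be a nondecreasing integer function, computable in time $O(n)$, with $2\le\beta(n)\le n^c$ for large $n$. Then no $(\alpha,\beta(n))$-algorithm runs in time

$$O\big(n^{\,c\log n/\log\beta(n)}\big).$$

This holds even if $r=2$ and all numbers in the instance are integers bounded by $n$.

**Corollary 2.3:** Fix $r\ge2$, and assume ETH for the negative statements.

(a) In polynomial time, every fixed area factor $\alpha>2$ is attainable with cut factor $2^{O((\log\log n)^3)}$. No $\alpha<2$ is attainable with cut factor $n^{o(1)}$.

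(b) With a polylogarithmic cut factor, every fixed $\alpha>2$ is attainable in time $n^{O((\log\log n)^2)}$. Every fixed $\alpha\in(1,2)$ is attainable in time $n^{O(\log n)}$, but not in time $n^{o(\log n/\log\log n)}$.

*Proof:* For (a), take $\gamma=2^{\lceil(\log\log n)^3\rceil}$ in Theorem 2.1. In Theorem 2.2 take $\beta(n)=\lceil n^{\xi}\rceil$ with an arbitrarily small rational $\xi>0$. For (b), take $\gamma=\lceil\log n\rceil$ and let $\beta(n)$ be a power of $\lceil\log n\rceil$. ■

The full model of [FGM93] has two further rules for certain nets. Rule (R1) keeps a net on one module and is removed there by contraction. Rule (R2) requires that a net lie on one module or that its driver be separated from all its receivers. We omit (R2), because with it every constant area factor $\alpha$ is $\mathcal{NP}$-hard, even without cut constraints.

To see this, let $p=\lfloor\alpha\rfloor+1$, and let $H'$ be the complete join of $p$ copies of a graph $H$. Suppose $H'$ has $v$ nodes. Take these nodes as items of weight 1, add $p$ items of weight $v$, and provide $4p$ modules of capacity $v$. For every ordered pair $(i,j)$ of adjacent nodes, create an (R2)-net with driver $i$ whose receivers are $j$ and the heavy items. If $H$ is 3-colourable, the instance is feasible. Conversely, area factor $\alpha$ does not allow all heavy items on one module. Hence the modules without heavy items colour $H'$ properly with fewer than $4p$ colours, and $H$ is 3-colourable.

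## 3 Relaxations of the Model

Fix a rational $\varepsilon\le1/10$. It suffices to obtain area factors $2+O(\varepsilon)$ and $1+O(\varepsilon)$. Constants in terms of the form $O(\varepsilon^j)$ are absolute. All other constants in sections 3 and 4 may depend on $\varepsilon$.

### The Covering Problem

We first allow an item to lie on several modules.

**Lemma 3.1:** Given sets $A_k$, $k\in M$, with union $N$, one can find in polynomial time a partition $(B_k)$ of $N$ with $B_k\subseteq A_k$ and $\delta(B_k)\le\delta(A_k)$.

*Proof:* The function $\delta$ is symmetric and submodular, so

$$\delta(A_k\setminus A_l)+\delta(A_l\setminus A_k)\le\delta(A_k)+\delta(A_l).$$

Thus $A_k\cap A_l$ can be removed from one of the two sets without increasing its cut. Do this once for every pair. ■

### The Laminar Covering Problem

A family of sets is *laminar* if any two members are disjoint or nested. We next restrict the building blocks to one such family.

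**Lemma 3.2:** One can compute in polynomial time a laminar family $\mathcal L$ of nonempty subsets of $N$ such that every $A\subseteq N$ is covered by members $Q_1,\dots,Q_t$ with

$$\sum_j f(Q_j)\le(1+\varepsilon)f(A),\qquad\sum_j\delta(Q_j)\le\Lambda\,\delta(A),$$

where $\Lambda=O(r\log^3n\log\log n)$.

*Proof:* Replace each net by a path on its items. The cut function $\delta'$ of the resulting multigraph satisfies $\delta\le\delta'\le r\delta$.

We use the cut form of the theorem of Harrelson, Hildrum and Rao [HHR03]. It yields, in polynomial time, a rooted tree with leaf set $N$, depth $\Delta=O(\log n)$ and edge weights $w\ge0$ such that, for all $A\subseteq N$,

$$\delta'(A)\le\min\{w(\partial X): X\cap N=A\}\le O(\log^2n\log\log n)\,\delta'(A).\tag{3.1}$$

Here $X$ ranges over node sets of the tree, and $\partial X$ is the set of edges leaving $X$. Trees for different components are joined by edges of weight zero.

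Let $w_v$ be the weight of the edge above $v$, with $w_v=0$ at the root. Put $f_v=0$ at inner nodes. For a connected node set $X$ with top node $v$, write $w^-(X)=w(\partial X)-w_v$. For $\mu\ge0$ define

$$c_\mu(v)=\mu f_v+\sum_{u\text{ child of }v}\min\{c_\mu(u),w_u\}.$$

This is the minimum of $\mu f(X)+w^-(X)$ over connected sets $X$ with top node $v$. It is continuous and nondecreasing in $\mu$, and it vanishes at $\mu=0$. Put $\mu_v=\sup\{\mu:c_\mu(v)\le w_v\}\in[0,\infty]$, except that $\mu_v=0$ at the root. These numbers can be computed from the leaves upwards, because $c_\mu(v)$ is piecewise linear with breakpoints among the $\mu_u$ of the descendants of $v$.

Let $X(v,\mu)$ consist of $v$ and all nodes reached from $v$ by descending into nodes $u$ with $\mu_u\ge\mu$. For finite $\mu$ this set attains $c_\mu(v)$. Consequently

$$w^-(X(v,\mu_v))\le w_v\tag{3.2}$$

for every non-root $v$. (If $\mu_v=\infty$, use a sufficiently large finite $\mu$.)

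Call $X(v,\mu)$ a *block* if $\mu\ge\mu_v$. Blocks with the same top node are nested. If blocks $X(v,\mu)$ and $X(u,\mu')$ meet and $u$ is a proper descendant of $v$, then $\mu\le\mu_u\le\mu'$, so the second lies in the first. Hence the nonempty intersections of blocks with $N$ form a laminar family $\mathcal L$.

Let $A\ne\emptyset$, let $X$ attain the minimum $b$ in (3.1), and fix $\mu>0$. Consider a component $Y$ of $X$ with top node $v$, and put $E=\mu f(Y)+w^-(Y)$. Enlarge $Y$ to $\bar Y$ by adding $X(u,\mu)$ for every $u\notin Y$ with parent in $Y$ and $\mu_u\ge\mu$. Each addition replaces a term $w_u$ by $c_\mu(u)\le w_u$. Therefore

$$\mu f(\bar Y)+w^-(\bar Y)\le E.$$

The set $\bar Y$ is the disjoint union of the blocks $X(u,\mu)$ with $u\in\bar Y$ and $\mu_u<\mu$, together with $X(v,\mu)$ if $\mu_v\ge\mu$.

A block of the first kind has boundary at most $w_u+c_\mu(u)\le2c_\mu(u)$. By minimality, $c_\mu(u)$ is at most the value of $\mu f+w^-$ on the part of $\bar Y$ in the subtree of $u$. So the values $c_\mu(u)$ at any one depth sum to at most $E$, and these blocks have total boundary at most $2(\Delta+1)E$.

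If $\mu_v\ge\mu$, split $X(v,\mu)$ into the block $X(v,\mu_v)$ and sets $X(u,\mu)$ with $\mu_u\ge\mu$. By (3.2), the block has boundary at most $2w_v$, and the new top nodes satisfy $\sum w_u\le w_v$. Repeat the splitting on the new sets. After at most $\Delta+1$ rounds only blocks remain, and their total boundary is at most $2(\Delta+1)w_v$.

Summing over the components, we cover $A$ by blocks of total weight at most $f(A)+b/\mu$ and total boundary at most $2(\Delta+1)(\mu f(A)+b)$. If $b>0$, choose $\mu=b/(\varepsilon f(A))$. If $b=0$, let $\mu$ tend to zero and note that there are only finitely many covers. Now (3.1) gives the claim. ■

### The Resource Covering Problem

A *resource covering problem* consists of a laminar family on $N$, a set of $d$ resources, and polynomially many *options*. An option $o$ has a nonempty set $Q_o$ from the family, a resource $\chi(o)$ and an amount $p_o\in[1/n,1]$. For a nonnegative vector $x$ indexed by the options, define its *usage* and *coverage* by

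$$u_\chi(x)=\sum_{o:\,\chi(o)=\chi}p_ox_o,\qquad\operatorname{cov}_i(x)=\sum_{o:\,i\in Q_o}x_o.$$

We identify sets of options with their incidence vectors. A *cover* is a set of options whose sets have union $N$. We now derive such a problem from the modules.

*Levels.* We may assume $S_k\le|\mathcal T|$. The modules with $S_k=0$ form one level. The others are divided into levels according to $\lfloor\log_\gamma S_k\rfloor$. There are $L=O(\log n/\log\gamma)$ levels, and we treat each separately. Put $\sigma=\Lambda\max S_k$, the maximum being taken over the level. Then $\sigma\le\Lambda\gamma S_k$ for each of its modules.

*Windows.* Number the modules of the level so that $F_1\ge F_2\ge\cdots$. For $2^t\le k<2^{t+1}$, raise $F_k$ to $\varepsilon F_{2^t}$ if it is smaller.

This change can be undone at the end. Simultaneously move the contents of every raised module $k$ to module $\lfloor k/2\rfloor$, whose original capacity is at least $F_{2^t}$. The area factor is multiplied by at most $1+2\varepsilon$, and the largest cut in the level by at most 3.

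From now on $F_k$ denotes the raised capacity. *Window* $l\ge0$ consists of the modules with $\varepsilon^{l+1}F_1<F_k\le\varepsilon^lF_1$. Each value of $t$ contributes to at most two windows, so only $O(\log n)$ windows are nonempty.

*Groups.* The algorithms will partition each level into groups of consecutive windows. Let a group $G$ correspond to the range $U^-<F_k\le U^+$, and put $\tau=\varepsilon U^-$. The *size* of $Q\in\mathcal L$ in $G$ is

$$f(Q)+\tau\,\delta(Q)/\sigma+\tau/n,$$

where $0/0=0$. Every $Q$ with $\delta(Q)\le\sigma$ and size at most $2U^+$ gives one option of $G$:

- If the size is at most $\tau$, the resource is $(G,0)$ and the amount is the size divided by $\tau$.
- If the size lies in $(\tau(1+\varepsilon)^{j-1},\tau(1+\varepsilon)^j]$ with $j\ge1$, the resource is $(G,j)$ and the amount is 1.

A group consisting of one window has $O(\varepsilon^{-2})$ resources.

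A *pattern* of $k\in G$ is a nonnegative integer vector $v$, indexed by the resources of $G$, with

$$\sum_j\tau(1+\varepsilon)^jv_j\le(1+6\varepsilon)F_k.$$

Let $P_G$ be the set of sums of one pattern for each module of $G$. Let $u_G$ denote usage restricted to the resources of $G$.

**Lemma 3.3:**

(i) A feasible instance has a cover $Z^*$ of at most $n$ options such that, for every $G$, we have $u_G(Z^*)\le v$ for some $v\in P_G$.

(ii) The union of options of $G$ with total size $s$ has weight at most $s$ and cut at most $s\sigma/\tau$.

(iii) Let $\lambda\in\{1,2\}$. Suppose that, for some $v\in P_G$, a set of options of $G$ uses at most $\lambda v_j$ of each resource $j\ge1$ and at most $(1+\varepsilon)\lambda v_0$ of resource 0. Then it can be distributed over $G$ in polynomial time so that module $k$ receives total size at most $(\lambda+O(\varepsilon))F_k$.

*Proof:* For (i), apply Lemma 3.2 to each part of a feasible assignment. Discard redundant sets until the remaining ones partition $N$. Those belonging to $k$ have total cut at most $\sigma$ and total size at most $(1+\varepsilon)F_k+2\tau\le(1+3\varepsilon)F_k$. Round their usage of resource 0 up to an integer. The result is a pattern, since $(1+\varepsilon)(1+3\varepsilon)+\varepsilon\le1+6\varepsilon$.

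Statement (ii) follows from the subadditivity of $\delta$.

For (iii), give each module up to $\lambda$ times its pattern in the resources $j\ge1$. Hand out the options of resource 0 greedily, exceeding each module's share by at most one option. This shows that a suitable distribution exists. The scheme of Hochbaum and Shmoys [HS88] approximates the makespan on machines of speeds $F_k$ within $1+\varepsilon$ in polynomial time, and so finds one. ■

By Lemma 3.1 and the bound on $\Lambda$, it remains to cover $N$ with the required area factor and with cut $O(\sigma\log^3n)$ on each module.

## 4 The Algorithms

Both algorithms generate a list of covers, try to convert each into an assignment, and return one that meets the bounds.

### Area Factor $1+\varepsilon$

We use a dynamic program with the usual trimming of lists.

**Lemma 4.1:** Let a resource covering problem, a set $\Gamma\subseteq N$ and numbers $\eta_\chi\in(0,1]$ be given. In time $n^{O(1)}\prod_\chi(\log n/\eta_\chi)^{O(1)}$ one can compute a list of covers of $\Gamma$ with the following property. For every cover $Y$ of $\Gamma$, some listed $Z$ has $u_\chi(Z)\le(1+\eta_\chi)u_\chi(Y)$ for all $\chi$.

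*Proof:* It suffices to consider covers by disjoint sets. Their usages lie in $\{0\}\cup[1/n,n]$. Divide coordinate $\chi$ into $\{0\}$ and intervals of ratio $1+\eta_\chi/t$, where $t=\Theta(\log^2n)$. To *trim* a list, keep one member in each cell of the resulting grid. A trimmed list has at most $\prod_\chi O(\log^3n/\eta_\chi)$ members.

Add $N$ and the singletons to the laminar family, and regard it as a tree. Split the tree into paths by always continuing into a largest child. A route from the root to a leaf meets $O(\log n)$ of these paths.

Process the paths $Q_1\supset\dots\supset Q_p$ from the bottom up. A disjoint cover of $\Gamma\cap Q_1$ inside $Q_1$ consists of an option with some set $Q_j$, together with covers for the subtrees hanging off $Q_1,\dots,Q_{j-1}$. If $Q_p\cap\Gamma=\emptyset$, it may instead consist of covers for all hanging subtrees. For each alternative, combine the lists of these subtrees in pairs along a balanced binary tree, trimming after each combination. Then unite the alternatives and trim again.

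The trimmings are nested $O(\log^2n)$ deep. Choose $t$ at least twice this depth. The total error is then at most $(1+\eta_\chi/t)^{t/2}\le1+\eta_\chi$. ■

*Proof of Theorem 2.1(b):* Let every nonempty window be a group, so that $d=O(L\log n)$. Within a level, let $m_l$ count the modules in windows $0,\dots,l$, with $m_l=0$ for $l<0$. Every resource $\chi$ of window $l$ has $u_\chi(Z^*)\le2\varepsilon^{-2}m_l$. Apply Lemma 4.1 with $\Gamma=N$ and

$$\eta_\chi=\frac{\varepsilon^2}{4}\cdot\frac{\max\{1,m_{l-4}\}}{m_l}.$$

The ratios $m_l/\max\{1,m_{l-4}\}$ are at least 1. Their product telescopes in each residue class of $l$ modulo 4, so it is at most $n^4$. The running time is therefore $n^{O(L)}(\log n)^{O(d)}=n^{O(L\log\log n)}$.

Some listed cover exceeds $u_\chi(Z^*)$ by at most $\frac12\max\{1,m_{l-4}\}$ in every resource of every window $l$. We remove this excess.

If $l\le3$, integrality leaves an excess only in resource 0. Give options of that resource to one module of the window until it has received at least one unit or none remain. This adds size at most $2\tau$.

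If $l\ge4$, do the same for every resource of window $l$ and each of the $m_{l-4}$ modules in windows $0,\dots,l-4$. Each such transfer has weight at most $4\varepsilon^lF_1$ and cut $O(\sigma)$. A module $k$ in window $l'$ thus gains cut $O(\sigma\log n)$ and weight at most

$$\sum_{l\ge l'+4}O(\varepsilon^{-2})\,\varepsilon^lF_1=O(\varepsilon)F_k.$$

The remaining options have usage at most $u(Z^*)$. Lemma 3.3(iii) with $\lambda=1$ distributes them, and by Lemma 3.3(ii) they add cut $O(\sigma)$ per module. ■

### Area Factor $2+\varepsilon$

Errors on modules much smaller than the largest one of their level are harmless, since that module can absorb them. We therefore declare $h$ of the resources *rigid* and the others *flexible*. Options are named after their resources.

**Theorem 4.2 (Doubling):** Consider a resource covering problem with $d\ge2$ resources, of which $h\ge1$ are rigid. Suppose all rigid options have amount 1. Let $\mathcal B$ be a polytope of nonnegative flexible usage vectors that is closed downwards and is given by a linear system of polynomial size, possibly with auxiliary variables.

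In time $n^{O(1)}(d\log n)^{O(h\log d)}$ one can compute a list of covers with the following property. For every cover $Z^*$ of at most $n$ options with flexible usage in $\mathcal B$, there are a listed cover $Z$ and a point $v\in\mathcal B$ with

$$u_\chi(Z)\le2u_\chi(Z^*)\quad(\chi\text{ rigid}),\qquad u_\chi(Z)\le2v_\chi+d\quad(\chi\text{ flexible}).$$

*Proof of Theorem 2.1(a):* Let $l_0$ be the least integer with $\varepsilon^{l_0}\le\log^{-3}n$. In each level, windows $0,\dots,l_0-1$ form the *main group*. Every other nonempty window is a group of its own. The rigid resources are the $(G,j)$ with $G$ a main group and $j\ge1$. Thus

$$h=O(L\log\log n),\qquad d=O(L\log n)=O(\log^2n).$$

Let $\mathcal B$ be the product of the following polytopes. For a group other than a main group, take the downward closure of $\operatorname{conv}P_G$. It has a description of polynomial size, because each module has $O(1)$ patterns. For a main group, take an interval $[0,t_G]$ with

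$$u_{(G,0)}(Z^*)\le t_G\le(1+\varepsilon)u_{(G,0)}(Z^*).$$

Suitable values $t_G$ are found by trying $O(\log n)^L$ possibilities. Applying Theorem 4.2 to all of them takes time $n^{O(1)}2^{O(L(\log\log n)^3)}$, as claimed.

By the Shapley–Folkman lemma, a point of $\operatorname{conv}P_G$ is a sum in which all but $O(1)$ modules contribute an actual pattern, provided $G$ is a single window. Such a point exceeds some point of $P_G$ by $O(1)$ per coordinate. Hence, after $O(d)$ units of every flexible resource have been removed from $Z$ (or all units, if there are fewer), Lemma 3.3(iii) applies to every group with $\lambda=2$. The resulting cuts are $O(\sigma U^+/\tau)=O(\sigma\log^3n)$.

Give the removed options to module 1 of their level. Their total cut is $O(\sigma d\log n)=O(\sigma\log^3n)$. Their total weight is

$$O(d)\sum_{l\ge l_0}\varepsilon^lF_1=O(F_1/\log n)\le\varepsilon F_1.\qquad■$$

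## 5 Proof of the Doubling Theorem

In a doubled fractional cover, each item is covered by the flexible options alone or by the rigid options alone. The flexible part is easy to round. For the rigid part we use the fact that a known option of $Z^*$ need not be doubled, which saves one unit of its resource.

Write $o\preceq o'$ if $Q_o\subseteq Q_{o'}$, ordering options with equal sets in a fixed linear way. The options containing any one item form a chain, and incomparable options are disjoint.

### Two Rounding Lemmas

The first lemma is the sparsity argument of [ABZ19]. The second is a form of the Beck–Fiala argument [BF81].

**Lemma 5.1:** Given $y\ge0$, one can find in polynomial time a set $Z$ in the support of $y$ that covers every item with $\operatorname{cov}_i(y)\ge1$ and satisfies $u_\chi(Z)\le u_\chi(y)+d$ for all $\chi$.

*Proof:* Consider the nonnegative vectors supported in the support of $y$ that cover these items to extent at least 1 and have usage at most $u(y)$. Let $y'$ be a vertex of this polytope. Call an option $o$ in its support *tight* if $\sum_{o'\succeq o}y'_{o'}=1$.

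On the support of $y'$, a binding coverage constraint is the equation of a tight option, namely the lowest one containing the item. Counting independent binding constraints shows that at most $d$ options in the support are not tight. Let $Z$ consist of the maximal options in the support. All but at most $d$ of them are tight and hence have value 1. ■

**Lemma 5.2:** Let $X_1,\dots,X_t$ be random nonnegative vectors, each taking finitely many values of $\ell_1$-norm at most 2. One can choose a value $v_j$ of each $X_j$ so that $\sum v_j\le\sum\mathbb EX_j+4\cdot\mathbf1$.

*Proof:* Regard the probabilities as variables. Call a coordinate *active* if its entries, summed over the vectors with fractional variables, exceed 4. Suppose $k>0$ variables are fractional. Then fewer than $k/2$ coordinates are active, and at most $k/2$ distributions contain a fractional variable. We can therefore move the fractional variables, preserving the active coordinates of the expected sum and all total probabilities, until one becomes integral. Repeat. Once inactive, a coordinate can grow by at most 4 in total. ■

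### Probing the Unknown Cover

For each rigid resource keep only its maximal options, and adjust $Z^*$ accordingly. No usage increases. Each item now lies in at most $h$ rigid options. Put

$$b_\chi=u_\chi(Z^*)\ \ (\chi\text{ rigid}),\qquad\nu=40dh^2,\qquad\eta=\frac1{18\nu},\qquad C=\lceil\ln(5\nu)\rceil.$$

In the rest of this section $\chi$ ranges over the rigid resources.

Fix an ordering of $Z^*$. For an integer vector $0\le g\le b$, let $W(g)$ contain the first $g_\chi$ options of $Z^*$ of each resource $\chi$. Let $\hat b_\chi$ be $b_\chi-g_\chi$ rounded up to a power of $1+\eta$, with zero left unchanged. To *probe* a rigid option is to ask whether it belongs to $W(g)$.

Consider the following linear system, with variables $x_o\in[0,1]$ for all options and $z_o\in[0,1]$ for the rigid ones:

$$\begin{aligned}
&\operatorname{cov}_i(x)+\operatorname{cov}_i(z)\ge1&&\text{for all }i\in N,\\
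&u_\chi(x)\le\hat b_\chi&&\text{for all }\chi,\\
&\text{the flexible usage of }x\text{ lies in }\mathcal B,\\
&\textstyle\sum_oz_o\le|W(g)|,\\
&z_o=\mathbf1_{W(g)}(o)&&\text{for all probed }o.
\end{aligned}\tag{5.1}$$

It is satisfied by $x=Z^*\setminus W(g)$ and $z=W(g)$.

Start with no probed options and perform $T=2h/\eta$ rounds. In each round, solve (5.1) by a fixed deterministic method and probe all options with $z_o\ge1/T$. This makes at most $|W(g)|T^2$ probes. Let $x^g$ be the average of the $T$ vectors $x$, and let $W'(g)$ be the set of options found to belong to $W(g)$.

An option outside $W'(g)$ has $z_o\ge1/T$ in at most one round, so its average value is at most $2/T=\eta/h$. Hence $x^g$ covers every item not covered by $W'(g)$ to extent at least $1-\eta$.

For a real vector $0\le g\le b$, define

$$x(g)=\int_0^1x^{\lfloor g+\xi\mathbf1\rfloor}\,d\xi.$$

This is continuous in $g$, and

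$$u_\chi(x(g))\le(1+\eta)(b_\chi-g_\chi).\tag{5.2}$$

It is a convex combination of at most $h+1$ vectors $x^{g^j}$, where $\lfloor g\rfloor=g^0\le g^1\le\dots\le\lceil g\rceil$. Round its coefficients down to multiples of $\eta/(h(h+1))$, and call the result $x'$. Put $W'=\bigcup_jW'(g^j)\subseteq W(\lceil g\rceil)$. Then the flexible usage of $x'$ lies in $\mathcal B$, and

$$x'\le x(g)\le x'+\frac\eta h\mathbf1,\qquad\operatorname{cov}_i(x')\ge1-2\eta\ \text{ if }W'\text{ does not cover }i.\tag{5.3}$$

**Lemma 5.3:** Let $K=(577C+13)h$. Without knowing $Z^*$, one can compute in time $n^{O(1)}(d\log n)^{O(h\log d)}$ a list containing the pair $(x',W')$ of every $g$ with $\sum g_\chi\le K$.

*Proof:* The computation of the pair is determined by the following data:

- for each $\chi$, its at most two values $\hat b_\chi$ and the index $j$ at which the value changes;
- for each $j$, the number $|W(g^j)|$ and the rounded coefficient;
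- for each of the at most $K+h$ options of $W(\lceil g\rceil)$ that is ever probed, the position of its first probe in the concatenated runs and the least $j$ for which it lies in $W(g^j)$.

All probes of other options are answered negatively. These are $O(h\log d)$ numbers, each with $(d\log n)^{O(1)}$ possible values. Try all of them, abandoning a trial if a linear system is infeasible. ■

### Completing a Fractional Cover

For a vector $x\ge0$ and a rigid option $o$, let $\bar x_o$ be the sum of $x_{o'}$ over the rigid options $o'\succeq o$. For $\theta>0$ define the *layer*

$$Y_\theta(x)=\{o\text{ rigid}:\ \bar x_o-x_o<\theta\le\bar x_o\}.$$

Its options are disjoint. They cover every item whose coverage by the rigid part of $x$ is at least $\theta$. An option $o$ lies in $Y_\theta(x)$ for an interval of values $\theta$ of length $x_o$.

The algorithm performs three steps for every listed pair $(x',W')$.

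*Step 1.* We select some options of $Y_\eta(x')$ as *cores*, starting with none. A rigid option is *inner* if it is $\preceq$ a core, and *outer* otherwise. Write $u^{\rm in}$ and $u^{\rm out}$ for the corresponding parts of the usage.

While some unmarked resource $\chi$ has $u^{\rm out}_\chi(x')<4d$, mark it. For each of its outer options $o$ with $x'_o\ge1/(10h)$, make the member of $Y_\eta(x')$ that is $\succeq o$ a core. This member exists because $x'_o\ge\eta$. Each marking creates at most $40dh$ cores, so there are at most $\nu$ in all.

*Step 2.* Put $y_o=2x'_o$ for flexible options, $y_o=\frac54x'_o$ for outer options of unmarked resources, and $y_o=0$ otherwise. Let $Z_1$ be the set given by Lemma 5.1. Its flexible usage is as required in Theorem 4.2. It uses no marked resource, and unmarked resources have $u^{\rm out}_\chi(x')\ge4d$. Therefore

$$u_\chi(Z_1)\le\tfrac32u^{\rm out}_\chi(x').\tag{5.4}$$

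*Step 3.* Let $\Gamma$ be the set of items not covered by $W'\cup Z_1$. Apply Lemma 4.1 to $\Gamma$, using only the rigid options and $\eta_\chi=\eta$. For each resulting $Z_2$, output $W'\cup Z_1\cup Z_2$.

The running time is as stated in Theorem 4.2. It remains to find a vector $g$ with $\sum g_\chi\le K$ for which some output has rigid usage at most $2b$. Put $\Theta=(2\eta,\frac12-2\eta]$.

**Lemma 5.4:** If $(x',W')$ is the pair of $g$, then for every $\theta\in\Theta$ the inner options of $Y_\theta(x(g))$ cover $\Gamma$.

*Proof:* Let $i\in\Gamma$. Suppose $i$ lies in no core. Then all rigid options containing $i$ are outer, and those of marked resources contribute less than $1/10$ to $\operatorname{cov}_i(x')$. By (5.3), $\operatorname{cov}_i(y)\ge\frac54(\frac9{10}-2\eta)\ge1$, a contradiction. So $i$ lies in a core.

The flexible part of $x'$ covers $i$ to extent less than $1/2$. Hence the rigid part of $x(g)$ covers it to extent more than $\frac12-2\eta$, and some option of $Y_\theta(x(g))$ contains $i$. The rigid options strictly above the core have total value less than $\eta$ in $x'$, and thus less than $2\eta$ in $x(g)$. That option is therefore inner. ■

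### The Fixed Point

Everything from here on belongs to the analysis only. Let $0\le g\le b$ and $s\in[1,n+1]^h$. Write $x=x(g)$ and $Y_\theta=Y_\theta(x)$. The number $s_\chi$ will be the scale of the rounding error in resource $\chi$.

For a rigid option $o$, let $\rho_o$ be the probability that $o\in Y_{\theta'}$ when $\theta'$ is uniform in $(0,\eta]$. The numbers $\rho_o$ sum to at most 1 on every chain. Put

$$Y^o_\theta=\{o'\in Y_\theta:o'\preceq o\},\qquad\varphi_{o\theta}=\varphi\Big(\sum_\chi\frac{u_\chi(Y^o_\theta)}{s_\chi}\Big),$$

where $\varphi(t)=\min\{1,\max\{0,t-1\}\}$. We shall replace $Y^o_\theta$ by the single option $o$ with probability $\varphi_{o\theta}$. With $\theta$ uniform in $\Theta$, define

$$q_o=\mathbb E\,\varphi_{o\theta},\qquad a_{o\chi}=\mathbb E\big[\varphi_{o\theta}\,u_\chi(Y^o_\theta)\big],\qquad e_\chi=\sum_{o:\,\chi(o)=\chi}\rho_oq_o.$$

Thus $q_o$ is the expected cost of this replacement, and $a_{o\chi}$ is its expected saving.

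Consider the map

$$g_\chi\mapsto\min\{b_\chi,\ 2Ce_\chi+C+13\},\qquad s_\chi\mapsto1+\frac1{288}\sum_o\rho_o\min\{a_{o\chi},s_\chi\}.\tag{5.5}$$

At any given $x$, the layer $Y_\theta(x)$ is locally constant for all but finitely many $\theta$. The map is therefore continuous, by dominated convergence. Since $\sum_o\rho_oa_{o\chi}\le\mathbb E\,u_\chi(Y_\theta)\le n$, it sends the box of pairs $(g,s)$ into itself. By Brouwer's theorem it has a fixed point, which we now denote by $(g,s)$. At this point

$$\sum_o\rho_o\min\{a_{o\chi}/s_\chi,1\}=288\,(1-1/s_\chi).\tag{5.6}$$

Since $\varphi(t)\le t\varphi(t)$, we have $q_o\le\sum_\chi a_{o\chi}/s_\chi$. Together with $q_o\le1$ this gives $q_o\le\sum_\chi\min\{a_{o\chi}/s_\chi,1\}$. By (5.6), $\sum_\chi e_\chi\le288h$, and hence

$$\sum_\chi g_\chi\le(577C+13)h=K.$$

So the algorithm processes the pair $(x',W')$ of this $g$. The cores, $Z_1$ and $\Gamma$ below belong to that pair.

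### Rounding at the Fixed Point

Split $a_{o\chi}=a^{\rm in}_{o\chi}+a^{\rm out}_{o\chi}$ according to the inner and outer options of $Y^o_\theta$, keeping the same factor $\varphi_{o\theta}$.

**Lemma 5.5:** There is a set $R$ of at most $\nu$ disjoint rigid options in the support of $x$ such that every core is $\preceq$ a member of $R$ and, for all $\chi$,

$$\pi_\chi:=\sum_{o\in R,\ \chi(o)=\chi}q_o\le2Ce_\chi+C,\tag{5.7}$$

$$A_\chi+\tfrac12u^{\rm out}_\chi(x)\ge12(s_\chi-2),\quad\text{where }A_\chi:=\sum_{o\in R}a^{\rm in}_{o\chi}.\tag{5.8}$$

*Proof:* Every core $k$ has $\bar x_k\ge\eta$. Thus $\sum_{o\succeq k}\rho_o=1$, and $\rho_o=0$ for all $o$ strictly below $k$. In particular, $\rho_oa^{\rm in}_{o\chi}>0$ implies that $o$ is $\succeq$ a core.

In each of $C$ independent rounds, select every rigid option $o$ that is $\succeq$ a core independently with probability $\rho_o$. Let $\mathcal S$ be the resulting multiset. A sum $X$ of independent $[0,1]$-variables with mean $\mu$ satisfies

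$$\Pr[X=0]\le e^{-\mu},\qquad\Pr[X\ge2\mu+C]\le e^{-C},\qquad\Pr[X\le\mu/2]\le e^{-\mu/8}.$$

Hence the following statements all hold, except with probability at most $(2\nu+2h)e^{-C}<1$:

1. Each core is $\preceq$ at least one and at most $3C$ members of $\mathcal S$.
2. For each $\chi$, the numbers $q_o$ over the members of $\mathcal S$ of resource $\chi$ sum to at most $2Ce_\chi+C$.
3. For each $\chi$ with $\sum_o\rho_o\min\{a^{\rm in}_{o\chi}/s_\chi,1\}\ge72$, we have $\sum_{o\in\mathcal S}a^{\rm in}_{o\chi}\ge36Cs_\chi$.

Fix such an $\mathcal S$, and let $R$ be its set of maximal options. Only (5.8) remains to be shown, and we may assume $s_\chi\ge2$.

An inner option of $Y_\theta$ is $\preceq$ at most $3C$ members of $\mathcal S$, because all of these are $\succeq$ its core. Among them, the member of $R$ has the largest value $\varphi_{o\theta}$. Consequently

$$\sum_{o\in\mathcal S}a^{\rm in}_{o\chi}\le3CA_\chi.$$

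If the hypothesis of statement 3 holds, this gives $A_\chi\ge12s_\chi$. Otherwise, since the sum in (5.6) is at least 144,

$$72s_\chi\le\sum_o\rho_oa^{\rm out}_{o\chi}\le\mathbb E\,u^{\rm out}_\chi(Y_\theta)\le\frac{u^{\rm out}_\chi(x)}{\frac12-4\eta}\le3u^{\rm out}_\chi(x).$$

Then $\frac12u^{\rm out}_\chi(x)\ge12s_\chi$. ■

For each $o\in R$, define a random set of options as follows. Draw $\theta$ uniformly from $\Theta$. With probability $\varphi_{o\theta}$ take $\{o\}$, and otherwise take the inner options of $Y^o_\theta$. By Lemma 5.4, any choice of one outcome for each $o\in R$ covers $\Gamma$.

Every outcome satisfies $\sum_\chi u_\chi/s_\chi\le2$. The total expected usage is $\pi_\chi+\ell_\chi$, where

$$\ell_\chi=\sum_{o\in R}\mathbb E\big[(1-\varphi_{o\theta})\,u^{\rm in}_\chi(Y^o_\theta)\big]\le2\nu s_\chi.$$

Apply Lemma 5.2 to the vectors $(u_\chi/s_\chi)_\chi$. We obtain a cover $Y$ of $\Gamma$, in the support of $x$, with $u_\chi(Y)\le\pi_\chi+\ell_\chi+4s_\chi$. Moreover $\eta\,u_\chi(Y)\le2\eta\nu s_\chi\le s_\chi$. So Step 3 finds a set $Z_2$ with

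$$u_\chi(Z_2)\le(1+\eta)u_\chi(Y)\le\pi_\chi+\ell_\chi+5s_\chi.\tag{5.9}$$

Let $Z=W'\cup Z_1\cup Z_2$, and fix a rigid resource $\chi$.

If $g_\chi=b_\chi$, then $u_\chi(x)=0$ by (5.2). None of $Z_1$, $Y$ and $Z_2$ uses $\chi$, so $u_\chi(Z)\le b_\chi$.

Otherwise (5.5) and (5.7) give $g_\chi\ge\pi_\chi+13$. The members of $R$ are disjoint, so

$$\ell_\chi+A_\chi\le\mathbb E\,u^{\rm in}_\chi(Y_\theta)\le\frac{u^{\rm in}_\chi(x)}{\frac12-4\eta}.$$

We combine this with (5.2), then use $9\eta\ell_\chi\le s_\chi$ and $9\eta\le\frac18$, and finally (5.8):

$$\begin{aligned}
2(b_\chi-g_\chi)&\ge(1-9\eta)\big(\ell_\chi+A_\chi+2u^{\rm out}_\chi(x)\big)\\
&\ge\ell_\chi-s_\chi+\tfrac12A_\chi+\tfrac74u^{\rm out}_\chi(x)\\
&\ge\ell_\chi+\tfrac32u^{\rm out}_\chi(x)+5s_\chi-12.
\end{aligned}$$

Since $u_\chi(W')\le g_\chi+1$ and $x'\le x$, inequalities (5.4) and (5.9) yield

$$u_\chi(Z)\le g_\chi+1+2(b_\chi-g_\chi)+12+\pi_\chi\le2b_\chi.$$

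This proves Theorem 4.2. ■

## 6 The Lower Bound

Areas and cut capacities each range over many scales. We use this to create about $\log^2n/\log\beta$ kinds of modules that can hardly help one another. Each kind then enforces one constraint of a small hard problem.

*Proof of Theorem 2.2:* Under ETH there is $c_0>0$ such that Vertex Cover on graphs with $\ell$ edges and no isolated nodes cannot be decided in time $O(2^{c_0\ell})$ [IPZ01]. Let such a graph $H$ and a bound $t\le|V(H)|$ be given.

For a target size $n$, write $\beta=\beta(n)$ and put

$$D=16\beta,\qquad I=\Big\lfloor\frac{\log n}{32}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log n}{16\log D}\Big\rfloor,\qquad U=16^ID^{2J}\le n^{1/4}.$$

If $c\le1/160$, then $IJ=\Theta(\log^2n/\log\beta)$ with absolute constants. Choose $n$ as the least power of two, above a suitable constant, with $IJ\ge\ell$. As $\beta$ is nondecreasing and $\log\beta\le c\log n$, for large $\ell$ we have

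$$\frac{\log^2n}{\log\beta}=O(\ell),\qquad\log n=O(c\ell).\tag{6.1}$$

Give the edges $e$ of $H$ distinct labels $(i,j)$ with $0\le i<I$ and $0\le j<J$. Set

$$a_e=2^{i+1},\qquad d_e=2^iD^{2j},\qquad m_e=16^{I-i}D^{J-j}.$$

The numbers $2a_e$, $\beta d_e$ and $m_e$ are at most $U$.

*Items and nets.* For every node $v$ of $H$, create a star with a centre of weight 1. For every edge $e$ at $v$, attach $m_e$ leaves of weight $a_e$, each joined to the centre by $d_e$ parallel nets. We call them *$e$-leaves*. Then attach filler leaves of weight 1, each by one net, until the star has weight exactly $F_0=1+\ell U^2+2U$. Every star has at least $2U$ filler leaves.

*Modules.* There are three kinds:

- $t$ *star modules*, of capacity $F_0$ and cut capacity 0;
- for each edge $e$, exactly $m_e$ *$e$-modules*, of capacity $a_e$ and cut capacity $d_e$;
- for each item of weight 1, a *unit module*, of capacity 1 and cut capacity $|\mathcal T|$.

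The size of the instance and all its numbers are $O(\ell^2U^3)=o(n)$. Add unit modules until the size is exactly $n$.

Suppose $H$ has a vertex cover of at most $t$ nodes. Put their stars on the star modules. For each $e$ at most $m_e$ of the $e$-leaves remain, and they go on the $e$-modules, one each. The remaining items go on unit modules. So the instance is feasible.

Conversely, consider an $(\alpha,\beta)$-assignment with $\alpha<2$. A star module has cut zero, so it contains only whole stars, and it has room for at most one. We claim that the nodes whose stars lie on star modules form a vertex cover.

Suppose they miss an edge $e$ with label $(i,j)$. Unit modules are too small for $e$-leaves. Hence all $2m_e$ of these leaves lie on $e'$-modules, for various edges $e'$.

No $e'$-module contains a centre. It has room for fewer than $U$ filler leaves, so a centre would give it a cut exceeding $U\ge\beta d_{e'}$. Each $e$-leaf on it therefore contributes $d_e$ to its cut.

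Let $e'$ have label $(i+p,j+q)$. The weight on an $e'$-module is less than $2a_{e'}$. So it holds no $e$-leaf if $p<0$, and at most one if $e'=e$. In all other cases it holds at most $2^p\min\{2,\beta D^{2q}\}$. Since $m_{e'}=16^{-p}D^{-q}m_e$, the modules with $e'\ne e$ together hold at most

$$m_e\sum_{\substack{p\ge0,\ q\in\mathbb Z\\(p,q)\ne(0,0)}}8^{-p}D^{-q}\min\{2,\beta D^{2q}\}\ \le\ m_e\Big(\frac27+\frac87\cdot\frac{2+\beta}{D-1}\Big)<m_e$$

of the $e$-leaves. The $e$-modules hold at most $m_e$ more, which is too few. This proves the claim.

An $(\alpha,\beta)$-algorithm therefore decides the Vertex Cover instance: run it for its time bound and check the output. By (6.1), the construction and the run together take time $2^{O(c\ell)}$. For sufficiently small $c$ this contradicts the choice of $c_0$. ■

For nets of bounded size and subpolynomial cut factors, this places the polynomial-time threshold at area factor 2 under ETH. We have not settled the value $\alpha=2$ itself, nor whether area factor $2+\varepsilon$ can be combined with a polylogarithmic cut factor in polynomial time. The algorithms are meant to locate the threshold, and their constants are far too large for practical use. Guarantees for very large nets and for the cost function of [FGM93] remain to be found.
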